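# Markovian Embeddings of Few-Photon Fields of Finite Temporal Rank: Exact for One Photon, Stretched-Exponential in the Worst Case for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many levels a Markovian ancilla needs in order to generate a mixed few-photon input field. We assume that the field has finite temporal rank, meaning that its operator Schmidt rank across every instant is at most $r$. For trains of pulses, this assumption makes the quantum filter a finite system of coupled equations. We prove that with at most one photon, $r+2$ levels generate the field exactly. In contrast, we construct a two-photon field whose filter consists of 48 coupled equations, and for which infidelity $\varepsilon$ requires $\exp(\varepsilon^{-1/3+o(1)})$ levels. For any fixed $r$ and any fixed bound on the photon number, $\exp(\varepsilon^{-1/2+o(1)})$ levels suffice, whatever the duration and bandwidth of the field. For $N$-photon pulse trains dominated by a fixed multiple of the uniform $N$-photon state, the exponent improves to $1/3$, and two photons attain it.

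## 1 Introduction

Light containing a few photons is a basic carrier of quantum information. When such light drives an atom or a cavity and the scattered field is monitored, the conditional state of the system obeys a quantum filter [1]. Successive portions of a non-classical field are correlated, so the filter for vacuum input has to be modified.

Two methods are in use. One derives a closed system of coupled equations directly [2, 3, 4]. The other is *Markovian embedding*: one finds an ancilla that emits the field, and applies the vacuum filter to the ancilla and system together [5, 6, 7]. The second method keeps positivity manifest and provides a physical source. Gough, James and Nurdin [2] observed that a suitable ancilla may be hard to find, and obtained their coupled equations without one. We show that this difficulty is intrinsic, and that it begins at exactly two photons.

The closest earlier work concerns spin chains and discrete-time processes. De las Cuevas, Schuch, Pérez-García and Cirac [8] proved that the operator Schmidt rank does not bound the size of an exact local purification. Fanizza, Lumbreras and Winter [9], answering a question in [10], found stationary processes of finite rank with no finite quantum realization. They left the approximate problem open. De las Cuevas, Klingler and Netzer [11] showed that many such separations disappear under approximation in certain Schatten norms. In trace norm, which controls measurement statistics, their bounds depend on the dimension. None of these works considers the photon number as a resource.

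Let $d_\varepsilon(\rho)$ be the least number of levels of a Markovian source that emits $\rho$ with infidelity at most $\varepsilon$. We prove the following for fields of temporal rank at most $r$.

1. If $\rho$ has at most one photon, then $d_0(\rho)\le r+2$ (Theorem 4.1).
2. There is a two-photon state $\rho_*$, with $r=48$ and an exact filter of 48 equations, for which $\log d_\varepsilon(\rho_*)=\varepsilon^{-1/3+o(1)}$ (Theorem 5.5 and Corollary 6.7).
3. If $\rho$ has at most $N$ photons, then $\log d_\varepsilon(\rho)\le A\varepsilon^{-1/2}\log^A(2/\varepsilon)$, where $A$ depends only on $N$ and $r$. No regularity of the wave packets is needed (Theorem 6.5).
4. If $\rho$ is an $N$-photon pulse train dominated by $\kappa$ times the uniform $N$-photon state, then $\log d_\varepsilon(\rho)\le A\varepsilon^{-1/3}\log(2/\varepsilon)$, with $A=A(N,r,\kappa)$. This is optimal up to the logarithm when $N=2$, $r\ge48$ and $\kappa\ge4$ (Theorem 6.6 and Corollary 6.7).

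Several ingredients have a history. The one-photon proof adapts the predictor spaces of stochastic realization theory [12]. Regular polygons and polynomial purifications appear in [8]. Our two-photon state uses the inner product function familiar from communication complexity [13]. Yauk, Liu and Cirac [14] use the large Schmidt rank of powers of a cyclic shift for a different purpose, namely to compare two purifications of one state.

Section 2 sets up the problem and Section 3 gives the filter for pulse trains. Sections 4, 5 and 6 treat one, two and $N$ photons, and Section 7 discusses what remains open. System operators are bounded throughout. Sources are described by their channels, with no regularity in time imposed.

*Notation:* An asterisk denotes the adjoint. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. For positive operators put $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We use Uhlmann's theorem and the monotonicity of $F$ under channels [15]. The Bures metric is given by $b(\rho,\sigma)^2=\operatorname{tr}\rho+\operatorname{tr}\sigma-2F(\rho,\sigma)$. It satisfies

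$$b(GG^*,G'G'^*)\le\|G-G'\|_2,\qquad 1-F(\rho,\sigma/\operatorname{tr}\sigma)^2\le b(\rho,\sigma)^2\quad\text{if }\operatorname{tr}\rho=1. \tag{1}$$

A Hilbert–Schmidt operator $G$ is identified with a vector purifying $GG^*$.

## 2 Problem Formulation

A system in the state $|\eta\rangle$ is driven by a field whose state is a density operator $\rho$ on the Fock space $\mathfrak F$ over $L^2(\mathbb R_+)$. The joint evolution is [1, 2]

$$dU=\{(S-I)d\Lambda+L\,dB^*-L^*S\,dB-(\tfrac12L^*L+iH)dt\}U,\qquad U(0)=I.$$

We observe $Y(t)=U(t)^*(B(t)+B^*(t))U(t)$. The filter computes the conditional expectation $\pi_t(X)$ of $U(t)^*XU(t)$ given the record up to time $t$.

The *rank across $t$* of an operator on $\mathfrak F=\mathfrak F_{[0,t)}\otimes\mathfrak F_{[t,\infty)}$ is the least number of terms in a decomposition $\sum_\alpha X_\alpha\otimes Y_\alpha$. Its supremum over $t$ is the *temporal rank*.

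A *Markovian source with $d$ levels* consists of Hilbert spaces $\mathfrak M_t$ of dimension at most $d$, a state on $\mathfrak M_0$, and channels $\mathcal E_{s,t}$ from $\mathfrak M_s$ to $\mathfrak F_{[s,t)}\otimes\mathfrak M_t$ such that

$$\mathcal E_{s,u}=(\mathrm{id}\otimes\mathcal E_{t,u})\circ\mathcal E_{s,t},\qquad s<t<u.$$

It *emits* $\sigma$ if its output on every $[0,t)$ is the marginal of $\sigma$. Any vacuum-driven ancilla is such a source, even with time-dependent parameters and additional unobserved channels. Classical memory counts towards $d$. We define

$$d_\varepsilon(\rho)=\min\{d:\ \text{a source with $d$ levels emits some $\sigma$ with }F(\rho,\sigma)^2\ge1-\varepsilon\}.$$

Such a $\sigma$ is within trace distance $\sqrt\varepsilon$ of $\rho$. It therefore reproduces the joint statistics of every system and its record to that accuracy. Conversely, trace distance at most $\varepsilon/2$ implies $F^2\ge1-\varepsilon$, so our lower bounds also hold for trace distance.

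The following lemma is the usual link between sequential generation and Schmidt rank [10, 16].

**Lemma 2.1.**

(a) *Let a source with $d$ levels emit $\sigma$, and let $t<T$. Then the marginal of $\sigma$ on $[0,T)$ has a purification in $(\mathfrak F_{[0,t)}\otimes\mathfrak R_1)\otimes(\mathfrak F_{[t,T)}\otimes\mathfrak R_2)$ of Schmidt rank at most $d$.*

(b) *Let the reference space factorize in time, with $\mathfrak R_{[s,u)}=\mathfrak R_{[s,t)}\otimes\mathfrak R_{[t,u)}$ for $s<t<u\le\infty$. If $\sigma$ has a purification $\Phi\in\mathfrak F\otimes\mathfrak R_{[0,\infty)}$ of Schmidt rank at most $d$ across every $t$, then a source with $d$ levels emits $\sigma$.*

*Proof.* (a) Purify the state on $\mathfrak F_{[0,t)}\otimes\mathfrak M_t$ using $\mathfrak R_1$. Then apply to $\mathfrak M_t$ an isometric dilation of $\mathcal E_{t,T}$.

(b) Let $\mathfrak M_t$ be the support of the reduced state of $\Phi$ on $(\mathfrak F\otimes\mathfrak R)_{[t,\infty)}$. Then $\mathfrak M_0=\mathbb C\Phi$ and $\mathfrak M_s\subset(\mathfrak F\otimes\mathfrak R)_{[s,t)}\otimes\mathfrak M_t$. Take $\mathcal E_{s,t}$ to be this inclusion followed by the trace over $\mathfrak R_{[s,t)}$. ∎

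## 3 Pulse Trains

### 3.1 Pulse Train States

Divide time into slots $[k-1,k)$ and fix a normalized wave packet $\xi_k$ in each. In a slot, $|0\rangle$ denotes the vacuum and $|1\rangle$ denotes one photon with this packet. A *configuration* is a product of such vectors containing finitely many photons. A *pulse train* is a state supported on the closed span of the configurations.

Write $\operatorname{rk}X$ for the largest rank of $X$ across a slot boundary. This quantity is subadditive and submultiplicative. We say *matrix rank* for the ordinary rank of an operator.

Each part of a cut slot carries a space of dimension at most two. Hence a pulse train $\rho$ has temporal rank at most $4\operatorname{rk}\rho$.

Now let $G$ map a tensor product of reference spaces, one per slot, into the space of $n$ slots. Attach each reference space to the start of its slot. Lemma 2.1(b) gives

$$d_0\big(GG^*/\|G\|_2^2\big)\le2\operatorname{rk}G. \tag{2}$$

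Concretely, this source applies one channel at the start of each slot and then lets a two-level emitter decay, as in [5, 16].

### 3.2 Quantum Filter

Let $\operatorname{rk}\rho\le r$. The operators $\operatorname{tr}_{[k,\infty)}[\rho(I\otimes Z)]$, with $Z$ bounded, span a space of dimension at most $r$. Choose a basis $P_k^\beta$ of this space in which $P_k^1$ is the marginal of $\rho$. There are then scalars $A^\beta_{k,\alpha ab}$ with

$$P_k^\beta=\sum_{\alpha}\sum_{a,b\in\{0,1\}}A^\beta_{k,\alpha ab}\,P^\alpha_{k-1}\otimes|a\rangle\langle b|.$$

The filter consists of $r$ copies of the linear form of the single-photon filter of [2], recombined between slots. Put $\mathcal L^\star\varrho=L\varrho L^*+K\varrho+\varrho K^*$, where $K=-\frac12L^*L-iH$.

**Theorem 3.1.** *For $t$ in slot $k$ we have $\pi_t(X)=\operatorname{tr}(\varrho_tX)/\operatorname{tr}\varrho_t$, where $\varrho_t=\sum A^1_{k,\alpha ab}\varrho_t^{\alpha ab}$. With $\xi=\xi_k(t)$ and the index $\alpha$ suppressed, the at most $4r$ operators $\varrho^{\alpha ab}$ satisfy*

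$$\begin{aligned}d\varrho^{ab}={}&\{\mathcal L^\star\varrho^{ab}+\xi[S\varrho^{a-1,b},L^*]+\xi^*[L,\varrho^{a,b-1}S^*]+|\xi|^2(S\varrho^{a-1,b-1}S^*-\varrho^{a-1,b-1})\}\,dt\\&+\{L\varrho^{ab}+\varrho^{ab}L^*+\xi S\varrho^{a-1,b}+\xi^*\varrho^{a,b-1}S^*\}\,dY.\end{aligned} \tag{3}$$

*Terms with a negative index vanish. The values at the start of slot $k$ are $\delta_{ab}\varsigma^\alpha_{k-1}$, where $\varsigma_0^1=|\eta\rangle\langle\eta|$ and $\varsigma^\beta_k=\sum A^\beta_{k,\alpha ab}\varrho^{\alpha ab}_{k-}$.*

*Proof.* Identify $\mathfrak F$ with $L^2$ of Wiener measure so that $B+B^*$ multiplies by the coordinate process, which we also call $Y$. The unnormalized conditional state depends linearly on the joint state, and $|\psi\rangle\langle\psi'|$ contributes $\psi(Y)\psi'(Y)^*$.

Let $|0_t\rangle$ be the vacuum on $[k-1,t)$, and let $|1_t\rangle$ be the part of the photon that arrives in this interval. By the quantum Itô rule, the evolution over $[k-1,t)$ maps $v\otimes|a_t\rangle$ to $J^a_tv$. Here $J^0$ starts at $I$, $J^1$ starts at $0$, and

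$$dJ^0=KJ^0dt+LJ^0dY,\qquad dJ^1=(KJ^1-\xi L^*SJ^0)dt+(LJ^1+\xi SJ^0)dY.$$

Tracing out the rest of the slot turns $|a\rangle\langle b|$ into $|a_t\rangle\langle b_t|+ab\,w(t)|0_t\rangle\langle0_t|$, where $w(t)=\int_t^k|\xi_k|^2$. Suppose inductively that $P^\alpha_{k-1}$ contributes $\varsigma_{k-1}^\alpha$. Then $P^\alpha_{k-1}\otimes|a\rangle\langle b|$ contributes

$$\varrho^{\alpha ab}_t=J^a_t\varsigma^\alpha_{k-1}J^{b*}_t+ab\,w(t)J^0_t\varsigma^\alpha_{k-1}J^{0*}_t .$$

Itô's formula gives (3), and linearity gives the remaining assertions. ∎

## 4 Single Photon Input Fields

In this section $\rho$ is any state on $\mathfrak h=\mathbb C\oplus L^2(\mathbb R_+)\subset\mathfrak F$. It may mix infinitely many wave packets and have coherences with the vacuum.

**Theorem 4.1.** *If $\rho$ has at most one photon and temporal rank at most $r$, then $d_0(\rho)\le r+2$.*

*Proof.* Write $\rho=GG^*$ with $G:\mathfrak k\to\mathfrak h$. Let $E_t$ project onto $\mathbb C\oplus L^2[0,t)$. For $0<t<\infty$, let $P_t$ project onto the closure $\mathfrak k_t$ of the range of $G^*E_t$. Put $\mathfrak k_0=0$ and $\mathfrak k_\infty=\mathfrak k$.

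These subspaces increase with $t$. Let $\mathfrak R_{[s,t)}$ be the Fock space over the conjugate of $\mathfrak k_t\ominus\mathfrak k_s$. Regard $G$ as a purification of $\rho$ containing one reference particle.

Since $E_tG(I-P_t)=0$, we have

$$G=E_tGP_t+(I-E_t)G(I-P_t)+(I-E_t)GP_t .$$

The first term is vacuum after $t$ and the second is vacuum before $t$, so both are product vectors across $t$. In the third term the reference particle precedes $t$ and the photon follows it. Its Schmidt rank is therefore its matrix rank, which equals that of $(I-E_t)GG^*E_t=(I-E_t)\rho E_t$.

Write $\rho=\sum_{\alpha\le r}X_\alpha\otimes Y_\alpha$ across $t$. The range of $(I-E_t)(X_\alpha\otimes Y_\alpha)E_t$ lies in the span of the one-photon part of $Y_\alpha|0\rangle$. So the third term has rank at most $r$, and Lemma 2.1(b) applies. ∎

## 5 Two-Photon Input Fields

### 5.1 The Field States

Let $\ell=2^i$ with $i\ge4$, and put $m=\ell/2$ and $D=\ell2^m$. Take two consecutive windows of $D$ slots, each containing one photon. Label the slots of the first window by $(a,x)\in\mathbb F_2^m\times\mathbb Z_\ell$ and those of the second by $(b,y)$, both in lexicographic order. Coordinates of $a$ and $b$ are indexed modulo $m$.

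On $\mathbb C^D\otimes\mathbb C^D$ define the unitary

$$W|a,x;b,y\rangle=e^{\mathrm i\pi/\ell}(-1)^{a_xb_y}|a,x+1;b,y+1\rangle .$$

In $\ell$ steps each sign occurs twice, so $W^\ell=-I$. The eigenvalues of $W$ therefore have real parts in $[-c,c]$, where $c=\cos(\pi/\ell)$. Also $\operatorname{tr}W^j=0$ unless $\ell$ divides $j$. Hence

$$\rho_\ell=\frac1{D^2}\Big(I-\frac{W+W^*}{2c}\Big) \tag{4}$$

is a state. It satisfies $\|\rho_\ell\|\le2/D^2$, and both its marginals equal $I/D$.

Place the windows for $i=4,5,\dots$ one after another, extend each $\rho_{2^i}$ by the vacuum, and put

$$\rho_*=\sum_{i\ge4}w_i\,\rho_{2^i},\qquad w_i=\frac4{i(i+1)}. \tag{5}$$

This state has exactly two photons.

**Lemma 5.1.** *We have $\operatorname{rk}\rho_\ell\le10$ and $\operatorname{rk}\rho_*\le12$. Thus $\rho_*$ has temporal rank at most 48, and its filter has at most 48 equations.*

*Proof.* Splitting according to the value of $a_x$ writes $W$ as a sum of two products. So $\rho_\ell$ is a sum of five products of one-photon operators. Their off-diagonal entries lie on the edges $x\to x+1$ of the cycles, and at most two such edges cross any slot boundary.

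Consider a boundary in the first window. The past factors of $\rho_\ell$ are spanned by the vacuum projection, the compressions of the five operators to the past, and the operators $|z\rangle\langle0|$ and $|0\rangle\langle z|$ for at most two slots $z$. This gives ten operators. In the second window, count future factors in the same way.

In $\rho_*$, all earlier summands together add one product term, and so do all later summands. ∎

### 5.2 An Inequality Obeyed by Small Sources

Let $\Psi$ purify $\rho_\ell$ in $\mathfrak a\otimes\mathfrak b$, where $\mathfrak a=\mathbb C^D\otimes\mathfrak R_1$ and $\mathfrak b=\mathbb C^D\otimes\mathfrak R_2$. Let $\psi$ be the sum of the $d$ leading terms of its Schmidt decomposition. Put $\psi_j=W^j\psi$, and write $|j|_\ell$ for the distance from $j$ to $\ell\mathbb Z$. We first show that either side alone can distinguish distant values of $j$.

**Lemma 5.2.** *Both partial traces of $|\psi_j\rangle\langle\psi_k|$ have trace norm at most $d^2\ell^4\,2^{-|j-k|_\ell/8}$.*

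*Proof.* By symmetry it suffices to trace out $\mathfrak b$. We may assume $0\le j,k<\ell$.

Split each Schmidt term according to the values of $x$ and $y$. This writes $\psi$ as at most $d\ell^2$ terms $s\,u\otimes v$, with $s>0$ and $\|u\|,\|v\|\le1$. Decompose $su=\sum_a\alpha_a$ and $sv=\sum_b\beta_b$ according to the labels $a$ and $b$. The marginals of $\rho_\ell$ are $I/D$, so $\|\alpha_a\|^2,\|\beta_b\|^2\le2^{-m}$.

Absorb the shifts of $x$ and $y$ into these vectors. Up to a phase, $W^j$ then maps the term to $\theta/s$, where

$$\theta=\sum_{a,b}(-1)^{Ma\cdot b}\,\alpha_a\otimes\beta_b .$$

To describe $M$, let $\Sigma\subset\mathbb Z_m$ be the set of residues occurring an odd number of times among $y,\dots,y+j-1$. Then $(Ma)_z=a_{z+x-y}$ for $z\in\Sigma$, and $(Ma)_z=0$ otherwise. In particular, $M$ maps onto $\mathbb F_2^\Sigma$.

Let $\theta'/s'$ be a term of $\psi_k$. The operator $\operatorname{tr}_{\mathfrak b}|\theta\rangle\langle\theta'|$ vanishes unless $y+j\equiv y'+k\pmod\ell$. In that case the two runs of residues end at the same place, so $|\Sigma\triangle\Sigma'|=|j-k|_\ell$. We have

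$$\operatorname{tr}_{\mathfrak b}|\theta\rangle\langle\theta'|=\sum_{a,a'}g(Ma+M'a')\,|\alpha_a\rangle\langle\alpha'_{a'}|,\qquad g(z)=\sum_b(-1)^{z\cdot b}\langle\beta'_b|\beta_b\rangle .$$

Parseval's identity gives $\sum_z|g(z)|^2\le1$. For uniform $a$ and $a'$, the vector $Ma+M'a'$ is uniform on $\mathbb F_2^{\Sigma\cup\Sigma'}$. The squared Hilbert–Schmidt norm of this operator is therefore at most $2^{-|\Sigma\cup\Sigma'|}$. Its matrix rank is at most $2^{\min(|\Sigma|,|\Sigma'|)}$. Since

$$|\Sigma\cup\Sigma'|-\min(|\Sigma|,|\Sigma'|)\ge\tfrac12|\Sigma\triangle\Sigma'|,$$

its trace norm is at most $2^{-|j-k|_\ell/4}$.

Each pair of terms thus contributes at most

$$\min\{ss',\ 2^{-|j-k|_\ell/4}/(ss')\}\le2^{-|j-k|_\ell/8}.$$

There are at most $d^2\ell^4$ pairs. ∎

Let $\chi$ be the even function that equals $1$ on $[0,3\ell/8]$, equals $0$ on $[\ell/2,\infty)$, and is linear in between. Define the self-adjoint operator

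$$\Theta=\sum_{|k|<\ell/2}\chi(k)W^k .$$

**Lemma 5.3.** *We have $\langle\psi|\Theta|\psi\rangle\ge-4d\ell^4\,2^{-\ell/128}$.*

*Proof.* Put $\gamma=d\ell^32^{-\ell/128}$. Let $J^+$ consist of the integers in $[\ell/16,7\ell/16]$, and let $J^-=J^++\ell/2$. These sets are at distance $\ell/8$ modulo $\ell$.

Regard $\psi_j$ as a matrix $G_j$ whose reduced state on $\mathfrak a$ is $G_jG_j^*$. Put $X^\pm=\sum_{j\in J^\pm}G_jG_j^*$. By Lemma 5.2,

$$F(X^+,X^-)=\big\|(G_j^*G_k)_{j\in J^+,\,k\in J^-}\big\|_1\le\sum_{j,k}\|G_j^*G_k\|_1\le\gamma^2 .$$

Let $Q$ project onto the positive part of $X^+-X^-$. The Powers–Størmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\|X-X'\|_1$ [17] gives

$$\operatorname{tr}X^+(I-Q)+\operatorname{tr}X^-Q=\tfrac12\big(\operatorname{tr}X^++\operatorname{tr}X^--\|X^+-X^-\|_1\big)\le F(X^+,X^-).$$

Thus $\|(I-Q)\psi_j\|\le\gamma$ for $j\in J^+$, and $\|Q\psi_j\|\le\gamma$ for $j\in J^-$. In the same way we obtain a projection $Q'$ on $\mathfrak b$ for the sets $J^\pm-\ell/4$.

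Because $Q$ and $Q'$ act on different sides, they commute. The products

$$E_1=QQ',\quad E_2=Q(I-Q'),\quad E_3=(I-Q)(I-Q'),\quad E_4=(I-Q)Q'$$

are projections with sum $I$. Let $I_\nu$ be the set of integers in the open interval $\big((\nu-1)\ell/4-\ell/16,\ \nu\ell/4+\ell/16\big)$. Then $\|E_\nu\psi_j\|\le\gamma$ unless $j\in I_\nu+\ell\mathbb Z$.

Choose a set $C_\nu\supset I_\nu$ of $\ell$ consecutive integers. Since $\psi_{j+\ell}=-\psi_j$, the summand below has period $\ell$ in $j$. Hence

$$\ell\langle\psi|\Theta|\psi\rangle=\sum_{\nu=1}^4\sum_{j\in C_\nu}\sum_{|k|<\ell/2}\chi(k)\langle E_\nu\psi_j|E_\nu\psi_{j+k}\rangle .$$

The terms with $j,j+k\in I_\nu$ have $\chi(k)=1$, and they add up to $\sum_\nu\|\sum_{j\in I_\nu}E_\nu\psi_j\|^2\ge0$. Distinct translates of $I_\nu$ by $\ell\mathbb Z$ are more than $\ell/2$ apart. So in every other term, $j$ or $j+k$ lies outside $I_\nu+\ell\mathbb Z$. There are at most $4\ell^2$ such terms, each of modulus at most $\gamma$. ∎

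### 5.3 Size of the Embedding

The state $\rho_\ell$ violates the inequality of Lemma 5.3 by a polynomial margin.

**Lemma 5.4.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and let the state $\sigma$ on $\mathbb C^D\otimes\mathbb C^D$ have a purification of Schmidt rank $d\le2^{\ell/256}$. Then $F(\rho_\ell,\sigma)^2\le1-1/(4\ell^3)$.*

*Proof.* Enlarge $\mathfrak R_1$ if necessary. By Uhlmann's theorem we can choose $\Psi$ so that its overlap with the given purification is $F(\rho_\ell,\sigma)$. Put $\delta=\|\Psi-\psi\|$. A unit vector of Schmidt rank at most $d$ has overlap at most $\|\psi\|$ with $\Psi$, so $F^2\le1-\delta^2$.

From (4),

$$\langle\Psi|\Theta|\Psi\rangle=1-\frac1c\le-\frac{\pi^2}{2\ell^2}.$$

Moreover $\rho_\ell\le(I-W)^*(I-W)/(2cD^2)$, and therefore

$$\|\Theta\Psi\|^2\le\frac1{2c}\sum_k\big(\chi(k)-\chi(k-1)\big)^2=\frac8{c\ell}\le\frac9\ell .$$

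Finally $\|\Theta\|\le\ell$. If $\delta\le\frac12\ell^{-3/2}$, these bounds give

$$\langle\psi|\Theta|\psi\rangle\le-\frac{\pi^2}{2\ell^2}+\frac{6\delta}{\sqrt\ell}+\ell\delta^2\le-\frac1{\ell^2}.$$

For large $\ell$ this contradicts Lemma 5.3. ∎

**Theorem 5.5.**

(a) *If $\ell\ge\ell_0$ and $\varepsilon<1/(4\ell^3)$, then $d_\varepsilon(\rho_\ell)>2^{\ell/256}$.*

(b) *No source with finitely many levels emits $\rho_*$. There is $c_0>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\log d_\varepsilon(\rho_*)\ge c_0\,\varepsilon^{-1/3}\big(\log(1/\varepsilon)\big)^{-2/3}.$$

*Proof.* Let $\ell=2^i\ge\ell_0$, and let a source with $d\le2^{\ell/256}$ levels emit $\sigma$. Restrict $\rho_*$ and $\sigma$ to the time interval that ends with the windows of $\rho_\ell$.

Let $P$ project onto the corresponding space $\mathbb C^D\otimes\mathbb C^D$, and put $q=\operatorname{tr}P\sigma$. This projection is a product across the boundary between the two windows. So if $q>0$, Lemma 2.1(a) shows that $P\sigma P/q$ satisfies the hypothesis of Lemma 5.4.

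Put $f^2=1-1/(4\ell^3)$. Apply monotonicity of $F$ to the pinching by $\{P,I-P\}$, and then the Cauchy–Schwarz inequality:

$$F(\rho_*,\sigma)^2\le\Big(f\sqrt{w_iq}+\sqrt{(1-w_i)(1-q)}\Big)^2\le1-\frac{w_i}{4\ell^3}.$$

The same argument with weight $1$ proves (a). For (b), we have shown that $\log_2d_\varepsilon(\rho_*)>2^i/256$ whenever $\varepsilon<1/(i(i+1)8^i)$. Take the largest such $i$. ∎

## 6 Fields with $N$ Photons

### 6.1 Rescaling a Pulse Train

Our aim is to write $\rho\approx VTV^*$, where $0\le T\le I$, both $V$ and $T$ have moderate rank, and $\|V\|_2$ is small. A polynomial approximation of $\sqrt T$ will then supply a source. The bounds must be independent of the number of slots, although the photons may cluster on many time scales.

In this subsection $\rho\ge0$ acts on the space $\mathfrak h$ of finitely many slots. A *rescaling* for $\rho$ is a pair

$$V:\mathbb C^q\otimes\mathfrak h\to\mathfrak h,\qquad V':\mathfrak h\to\mathbb C^q\otimes\mathfrak h,$$

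such that $\Pi=VV'$ projects onto a set of configurations and $V'\rho V'^*\le I$. The register $\mathbb C^q$ is treated as a site preceding the first slot. The *cost* of the rescaling is $\max\{2,q,\operatorname{rk}V,\operatorname{rk}V'\}$, and its *weight* is $\|V\|_2^2$.

**Lemma 6.1.** *Let $(V_i,V_i')$ be rescalings for $\rho$, each of cost at most $R$, with projections $\Pi_i$ and total weight $\omega$. Suppose $\operatorname{rk}\rho\le R$. Then there is a rescaling whose projection is the join of the $\Pi_i$, with the following bounds.*

(a) *If there are $k$ rescalings, the weight is at most $k\omega$ and the cost is $R^{O(k)}$.*

(b) *Let $I_1<I_2<\cdots$ be disjoint intervals of slots, and let $\mathfrak h_i$ be spanned by the configurations with $N\ge1$ photons, all in $I_i$. Suppose $V_i$ and $V_i'$ act between $\mathfrak h_i$ and $\mathbb C^q\otimes\mathfrak h_i$ and vanish on the orthogonal complements. Then the weight is at most $4\omega$ and the cost is $R^{O(1)}$, however many intervals there are.*

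*Proof.* Pad the registers to a common dimension $q$.

(a) Put $Q_i=\prod_{j<i}(I-\Pi_j)$. Take $V=\sqrt k\sum_i\langle i|\otimes Q_iV_i$ and $V'=k^{-1/2}\sum_i|i\rangle\otimes V_i'$.

(b) Put $V_0=\sum V_i$, $V_0'=\sum V_i'$ and $T=V_0'\rho V_0'^*$. Across any boundary, the summands lying wholly on one side are vacuum on the other side, apart from the register. So these three operators have rank $R^{O(1)}$.

Regard $T$ as a block matrix on $\bigoplus_i\mathbb C^q\otimes\mathfrak h_i$. Its diagonal blocks are at most $I$. Each corner $T_{>i,\le i}$ has matrix rank at most $q\operatorname{rk}T$, by the argument used in Theorem 4.1. Let

$$\mathfrak u_i=\operatorname{ran}T_{i,<i}+\operatorname{ran}T_{i,>i},$$

so that $\dim\mathfrak u_i\le2q\operatorname{rk}T$. Let $P$ project onto $\mathfrak u=\bigoplus\mathfrak u_i$. Then $(I-P)T(I-P)$ is block diagonal, and hence

$$T\le2PTP+2(I-P)T(I-P)\le2(I+PTP).$$

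Factor $I+PTP=CC^*$, where $C$ is block lower triangular on $\mathfrak u$ and is the identity on $\mathfrak u^\perp$. Put $V=\sqrt2V_0C$ and $V'=C^{-1}V_0'/\sqrt2$. This is a rescaling with projection $\sum\Pi_i$. Since $V_0^*V_0$ is block diagonal, its weight is $2\operatorname{tr}[V_0^*V_0(I+PTP)]\le4\omega$.

It remains to bound $\operatorname{rk}C^{\pm1}$. The identities

$$(CC^*)_{>i,\le i}=C_{>i,\le i}(C_{\le i,\le i})^*,\qquad(C^{-1})_{>i,\le i}=-(C_{>i,>i})^{-1}C_{>i,\le i}(C_{\le i,\le i})^{-1}$$

show that the corners of $C^{\pm1}$ have matrix rank $R^{O(1)}$.

Fix a slot boundary, and choose $i$ so that all earlier intervals lie to its left and all later intervals lie to its right. Then $C^{\pm1}-I$ is the sum of an operator on $\mathfrak u_{<i}$, an operator on $\mathfrak u_{>i}$, and an operator on $\mathfrak u$ of matrix rank $R^{O(1)}$. The first two have rank at most $q^2$ across the boundary.

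For the third, it suffices to bound the Schmidt rank of vectors in $\mathfrak u$. A vector in $\mathbb C^q\otimes\mathfrak h_{<i}$ or $\mathbb C^q\otimes\mathfrak h_{>i}$ has Schmidt rank at most $q$. Every vector in $\mathfrak u_i$ is the image under $V_i'\rho V_0'^*$ of a sum of two such vectors. So all vectors in $\mathfrak u$ have Schmidt rank $R^{O(1)}$. ∎

The next lemma shows that finite rank permits only a few time scales at any one place. A *layer* is a family of disjoint intervals of slots, each with one marked interior boundary. It *catches* a pair of slots $s<t$ if one of its intervals contains both and its mark separates them.

**Lemma 6.2.** *Let $p$ be a probability distribution on pairs $s<t$. Suppose every matrix $(p(s,t))_{s\le u<t}$ has matrix rank at most $r$. For $0<\varepsilon\le\frac12$, there are $O(r^2\log(2r/\varepsilon))$ layers that together catch the pair with probability at least $1-\varepsilon$.*

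*Proof.* Let $\mu_s$ be the conditional law of $t$ given $s$, with $\mu_s=0$ if $s$ has probability zero. Put $\delta=\varepsilon/(2r+2)$. Let $J'$ be the least integer exceeding $(r+1)!\,\delta^{-r-1}$, and put $J=2J'+1$.

We construct partitions $Z_0,Z_1,\dots$ of the slots into intervals, called cells. Let $z_k(s,t)$ count the boundaries of $Z_k$ between $s$ and $t$. The cells of $Z_0$ are single slots. Call an interval $I$ *$k$-active* if some $s\in I$ satisfies

$$\mu_s\{t\in I:\ z_k(s,t)\ge J\}>\delta. \tag{6}$$

Form $Z_{k+1}$ from left to right, making each cell as long as possible without being $k$-active. Then the union of two consecutive cells of $Z_{k+1}$ is $k$-active, and

$$p\{z_k\ge J,\ z_{k+1}=0\}\le\delta. \tag{7}$$

We claim that no interval is $r$-active. Suppose that $I_r$ is. Given a $k$-active interval $I_k$, choose $s_k$ as in (6), and let $E_k$ be the set appearing there. If $k\ge1$, there are $J'$ disjoint $(k-1)$-active intervals strictly between $s_k$ and $E_k$. Choose one of them, $I_{k-1}$, with $\mu_{s_k}(I_{k-1})\le1/J'$.

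This yields $s_r<\dots<s_0$, with every $E_k$ to the right of $s_0$. By hypothesis, the matrix $(\mu_{s_j}(E_k))_{0\le j,k\le r}$ is singular. But its entries lie in $[0,1]$, its diagonal entries exceed $\delta$, and its entries with $j>k$ are at most $1/J'$. Its determinant is thus at least $\delta^{r+1}-(r+1)!/J'>0$. This contradiction proves the claim.

Hence $z_{r+1}=0$, whereas $z_0\ge1$. By (7), outside an event of probability $(r+1)\delta$, some $k\le r$ satisfies $1\le z_k<J$.

Let $h$ be least with $2^h\ge J/\delta$. For each $k\le r$, group the cells of $Z_k$ into consecutive runs of $2^h$. By averaging over the offset of the runs, we can ensure that the pairs with $z_k<J$ lying in different runs have probability at most $\delta$. Repeated bisection of the runs gives $h$ layers, which catch every pair lying in one run but in different cells. In total we use $(r+1)h$ layers and lose probability at most $2(r+1)\delta=\varepsilon$. ∎

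The following domination bound uses a basis of maximal volume, also known as a barycentric spanner [18].

**Lemma 6.3.** *Let $\rho\ge0$ be nonzero with $\operatorname{rk}\rho\le r$, and fix a slot boundary. Then $\rho\le X\otimes Y$, where $Y$ is the right marginal of $\rho$, $X\ge0$ is supported within the support of the left marginal, $\operatorname{tr}X\le r$, and $\operatorname{rk}X,\operatorname{rk}Y\le r$.*

*Proof.* Consider the closure of the set of normalized conditional states $\langle y|\rho|y\rangle/\langle y|Y|y\rangle$, where $y$ is a vector on the right. This compact set spans a real space of dimension at most $r$. Choose in it a basis $X_\alpha$ whose determinant has maximal modulus. By Cramer's rule, every conditional state has coordinates in $[-1,1]$.

Thus $\rho=\sum X_\alpha\otimes Y_\alpha$ with $-Y\le Y_\alpha\le Y$, and we take $X=\sum X_\alpha$. Both $X$ and $Y$ are obtained from $\rho$ by applying a linear functional to one side. This does not increase the rank across other boundaries. ∎

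**Lemma 6.4.** *For all $N$ and $r$ there is $A$ with the following property. Let $\rho\ge0$ have at most $N$ photons and $\operatorname{rk}\rho\le r$. For $0<\varepsilon\le\frac12$ put $\Gamma=A\log^A(2/\varepsilon)$. Then $\rho$ has a rescaling of cost at most $e^\Gamma$ and weight at most $\Gamma\operatorname{tr}\rho$, with $\operatorname{tr}\rho(I-\Pi)\le\varepsilon\operatorname{tr}\rho$.*

*Proof.* Projections onto a photon number $j\le N$ have rank at most $N+1$. By Lemma 6.1(a), it therefore suffices to treat exactly $N$ photons, using rescalings that act within the $N$-photon space and vanish on its complement. We use induction on $N$, for all $r$ simultaneously.

The case $N=0$ is trivial. For $N=1$, apply Lemma 6.1(b) to the single slots with $\rho_{ii}>0$, taking $V_i=\rho_{ii}^{1/2}$ and $V_i'=\rho_{ii}^{-1/2}$.

Let $N\ge2$ and $\operatorname{tr}\rho=1$. Let $p(s,t)$ be the probability that the first photon is in slot $s$ and the last is in slot $t$. For $s\le u<t$, these two events concern opposite sides of the boundary after slot $u$. So Lemma 6.2 applies, and we use it with error $\varepsilon/2$.

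Fix one of the resulting layers and an integer $1\le j<N$. There are $k=O_{N,r}(\log(2/\varepsilon))$ such choices. For each interval $I_i$ of the layer, consider the configurations in $I_i$ with $j$ photons before the mark and $N-j$ after it. Let $\rho_i$ be the compression of $\rho$ to their span. Then $\sum_i\operatorname{tr}\rho_i\le1$ and $\operatorname{rk}\rho_i\le r':=(N+1)^2r$.

For each nonzero $\rho_i$, Lemma 6.3 gives $\rho_i\le X\otimes Y$ across the mark. Both factors have fewer than $N$ photons. Apply the induction hypothesis to them with error $\varepsilon'=\varepsilon/(4kr')$, and let $\Gamma'$ be a common value of the resulting parameter. The tensor product of the two rescalings is a rescaling for $\rho$. It has cost $e^{O(\Gamma')}$ and weight at most $r'\Gamma'^2\operatorname{tr}\rho_i$. Its projection satisfies

$$\operatorname{tr}\rho_i(I-\Pi_i)\le2r'\varepsilon'\operatorname{tr}\rho_i .$$

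Combine the intervals by Lemma 6.1(b), and then combine the $k$ choices by Lemma 6.1(a). The probability lost is at most $\varepsilon/2+2kr'\varepsilon'=\varepsilon$. The weight is at most $4k^2r'\Gamma'^2$, and the logarithm of the cost is $O_{N,r}(k\Gamma')$. Both are bounded by a constant times a power of $\log(2/\varepsilon)$. ∎

### 6.2 Embedding of a General Field

**Theorem 6.5.** *For all $N$ and $r$ there is $A$ such that every state $\rho$ on $\mathfrak F$ with at most $N$ photons and temporal rank at most $r$ satisfies*

$$\log d_\varepsilon(\rho)\le A\,\varepsilon^{-1/2}\log^A(2/\varepsilon),\qquad0<\varepsilon\le\tfrac12 .$$

*Proof.* Divide $[0,n)$ into slots of length $2^{-n}$ with constant wave packets. Let $P_n$ project onto their configurations, with vacuum after time $n$. Symmetrized products of indicators of disjoint dyadic intervals span a dense subspace of $\mathfrak F$, so $P_n\to I$ strongly.

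By (1), we can choose $n$ so that $\rho'=P_n\rho P_n$ satisfies $b(\rho,\rho')\le\sqrt\varepsilon/3$. Since $P_n$ is a product over slots, $\operatorname{rk}\rho'\le r$.

Apply Lemma 6.4 to $\rho'$ with error $\varepsilon/9$, and put $T=V'\rho'V'^*$. Then

$$0\le T\le I,\qquad\operatorname{rk}T\le re^{2\Gamma},\qquad VTV^*=\Pi\rho'\Pi,\qquad b(\rho',\Pi\rho'\Pi)\le\sqrt\varepsilon/3 .$$

There is a polynomial $p$ of degree $m$ with $|p(x)-\sqrt x|=O(1/m)$ on $[0,1]$ [19]. Take $m=O(\sqrt{\Gamma/\varepsilon})$ large enough that $G=Vp(T)$ satisfies $\|G-V\sqrt T\|_2\le\sqrt\varepsilon/3$. Then $b(\rho,GG^*)\le\sqrt\varepsilon$ and $\log\operatorname{rk}G=O(m(\Gamma+\log r))$. Now use (1) and (2). ∎

### 6.3 The Optimal Exponent for Flat Pulse Trains

Call a pulse train on $n$ slots with exactly $N$ photons *$\kappa$-flat* if $\|\rho\|\le\kappa/\binom nN$. Every $\rho_\ell$ is $4$-flat.

A polynomial of degree $m$ gave squared error $m^{-2}$ above. We now gain another factor $1/m$ by computing the singular part of the square root separately on short blocks of slots.

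**Theorem 6.6.** *For all $N$, $r$ and $\kappa$ there is $A$ such that every $\kappa$-flat $N$-photon pulse train of temporal rank at most $r$ satisfies*

$$\log d_\varepsilon(\rho)\le A\,\varepsilon^{-1/3}\log(2/\varepsilon),\qquad0<\varepsilon\le\tfrac12 .$$

*Proof.* Implied constants may depend on $N$, $r$ and $\kappa$. Work on the $N$-photon space, which has dimension $\Delta=\binom nN\ge(n/N)^N$. Put $T=\Delta\rho/\kappa$, so that $0\le T\le I$.

Divide the slots into consecutive blocks of length $m\ge2$, the last possibly shorter. Let $T_0$ be the pinching of $T$ by the photon numbers of all blocks. Then $0\le T_0\le I$.

*Step 1: $T-T_0$ has matrix rank $O(\Delta/m)$.* Perform the pinching one block at a time, from left to right. At block boundaries this preserves the form of a sum of $r$ products.

At each step, the part removed changes the number of photons before the current boundary from some $k$ to some $k'\ne k$. For given $k$ and $k'$, each product contributes matrix rank at most

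$$n^{\min(k,k')}\,n^{N-\max(k,k')}\le n^{N-1}.$$

There are at most $n/m$ boundaries, which proves the claim.

*Step 2: approximation of $\sqrt T$.* Put $a=m^{-2}$ and $h(x)=\sqrt{x+a}-\sqrt x$. Then

$$h(x)=\frac1\pi\int_0^\infty g_\lambda(x)\sqrt\lambda\,d\lambda,\qquad g_\lambda(x)=\frac1{x+\lambda}-\frac1{x+a+\lambda}.$$

By the resolvent identity and Step 1, $g_\lambda(T)-g_\lambda(T_0)$ has matrix rank $O(\Delta/m)$. Its norm is at most $g_\lambda(0)$. Integration over $\lambda$ gives

$$\|h(T)-h(T_0)\|_2=O\big(\sqrt{\Delta/m}\big)\,h(0)=O\big(\sqrt\Delta\,m^{-3/2}\big).$$

The function $\sqrt{x+a}$ is bounded and analytic in a Bernstein ellipse of parameter $1+1/m$ around $[0,1]$. So a polynomial $p_1$ of degree $O(m\log m)$ approximates it within $m^{-3/2}$ [19]. A polynomial $p_2$ of degree $O(m^2)$ approximates $h$ to the same accuracy. Since $\sqrt T=\sqrt{T+a}-h(T)$, the operator

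$$G=\sqrt{\kappa/\Delta}\,\big(p_1(T)-p_2(T_0)\big)$$

satisfies $\|G-\sqrt\rho\|_2^2=O(m^{-3})$.

*Step 3: $\log\operatorname{rk}G=O(m\log m)$.* For $p_1(T)$ this follows from submultiplicativity. For $p_2(T_0)$ it suffices to consider block boundaries, because moving a cut within a block costs a factor at most $4^m$.

Write the entries of $T$ as products of $r\times r$ matrices, four for each slot, as in Section 3.2. At a block boundary this gives $T_0=\sum_{\alpha\le r}X_\alpha\otimes Y_\alpha$. Each $X_\alpha$ is a direct sum over the patterns of photon numbers in the earlier blocks, and only patterns with at most $N$ photons matter. Call the sequence of nonzero numbers in a pattern its *shape*. There are at most $2^N$ shapes.

Fix a shape. For each pattern of that shape, the summand of $X_\alpha$ is a matrix of size at most $2^{Nm}$. Its entries are polynomials of degree $O(m)$ in $O(m)$ variables. The variables are the entries of the slot matrices in the occupied blocks, and the entries of the at most $N+1$ matrix products over the empty stretches. The polynomials depend only on $\alpha$ and the shape. Only the values of the variables depend on the pattern.

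A product of $O(m^2)$ of the $X_\alpha$ therefore has entries of degree $O(m^3)$ in the same variables. Consider the operators obtained by choosing a shape, a matrix unit and a monomial of such degree, and summing over all patterns of that shape with the monomial's value as coefficient. Their span contains every such product. Their number is at most

$$2^N\,4^{Nm}\,O(m^3)^{O(m)}=e^{O(m\log m)},$$

which proves Step 3.

Finally, take $m$ to be a sufficiently large multiple of $\varepsilon^{-1/3}$, and use (1) and (2). ∎

**Corollary 6.7.** *Fix $r\ge48$ and $\kappa\ge4$. For small $\varepsilon$, the supremum of $\log d_\varepsilon$ over $\kappa$-flat two-photon pulse trains of temporal rank at most $r$ lies between positive constant multiples of $\varepsilon^{-1/3}$ and $\varepsilon^{-1/3}\log(1/\varepsilon)$. Moreover,*

$$\log d_\varepsilon(\rho_*)=\varepsilon^{-1/3+o(1)}\qquad(\varepsilon\to0).$$

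*Proof.* The first assertion combines Theorems 5.5(a) and 6.6. For $\rho_*$, the lower bound is Theorem 5.5(b).

For the upper bound, discard a tail of (5) of weight at most $\varepsilon/2$. For each remaining $i$, the proof of Theorem 6.6 gives $G_i$ with $\|G_i-\sqrt{\rho_{2^i}}\|_2^2\le\varepsilon/2$, and its rank bound is independent of $i$. The windows are disjoint. Hence $G=\sum\sqrt{w_i}\,G_i$ satisfies $\|G-\sqrt{\rho_*}\|_2^2\le\varepsilon$ and $\operatorname{rk}G\le2+\max_i\operatorname{rk}G_i$. Now use (1) and (2). ∎

## 7 Discussion and Conclusion

For a field of finite temporal rank with at most one photon, a small exact Markovian source always exists. For two photons this fails, even approximately. The field $\rho_*$ is filtered exactly by 48 coupled equations, whatever system it drives, while the size of any source for it grows faster than every power of $1/\varepsilon$. Deriving coupled equations without a generating ancilla, as was done in [2], thus reaches inputs for which no Markovian source of comparable size exists. At fixed photon number and rank, however, the size needed for a given accuracy is bounded independently of the duration and bandwidth of the field.

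Two qualifications apply. First, our lower bound concerns sources that reproduce the field itself, and so serve for every driven system. A model tailored to one system may be smaller. Second, we have determined the optimal exponent only for flat pulse trains and for $\rho_*$. For general $N$-photon fields, with $N\ge2$ and $r\ge48$, our results place it in $[1/3,1/2]$. Whether strongly non-uniform intensities can raise it above $1/3$ remains open.
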